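# Replicated Designs Are Optimal for Discriminating Noisy Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper treats the choice of $n$ points for discriminating between two Gaussian process models of Matérn type, when one realisation is observed with noise on a bounded domain. The objective is the hit rate itself. First, for any dimension $d$ and smoothness $\nu$, we show that the smallest error probability is $\exp\{-(\Lambda^*+o(1))\,n^{d/(2\nu+d)}\}$ and that no design generated by a density attains $\Lambda^*$. For large $d$, the best efficiency of such designs is of order $\nu/d$. For large $n$, every design measure that maximises the Chernoff information is finitely supported, on a number of sites of order $n^{d/(2\nu+d)}$. Then, for $d=1$ and $\nu=1/2$, we solve the asymptotic problem completely. An explicit equispaced design, with about $\sqrt n$ sites and about $\sqrt n$ replicates per site, is optimal among all designs, and every asymptotically optimal design has this form up to negligible changes.

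## 1 Introduction

For rival regression models with independent errors, the theory of T-optimality (Atkinson and Fedorov, 1975) describes the best discriminating experiment. Yousefi et al. (2022) point out that nothing comparable exists for Gaussian processes with rival covariance kernels. They propose several criteria and compare the resulting designs by simulated hit rates. They also introduce design measures for a family of surrogate criteria, and their computed optimal measures have few support points. The best possible hit rate, and the form of the designs that reach it, remain undetermined.

Related work is of two kinds. On the one hand, numerical studies find that good designs for estimating covariance parameters contain clusters (Zhu and Stein, 2005; Zimmerman, 2006). Closest to our problem, Sung et al. (2008) compute and compare error exponents of uniform, clustered and other periodic configurations for detecting a Gauss–Markov signal in noise. On the other hand, fixed-domain asymptotics with noise is well developed when the design is given. See Gloter and Jacod (2001) and Reiß (2011) for diffusions, Chen et al. (2000) and Tang et al. (2021) for Matérn models, and the recent efficiency theory in arXiv:2612.19977. To our knowledge, no sharp optimum over all designs has been obtained in this setting.

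Since Sacks and Ylvisaker (1966), asymptotic design for correlated observations has usually meant choosing a density of points. We show that for discrimination this approach always misses the optimum, by an arbitrarily large factor in high dimension (Section 3). Optimal design measures instead concentrate on far fewer than $n$ sites (Section 4). In one dimension, when the rougher model is locally Brownian, a sum rule for the eigenvalues of a loaded string gives the optimal designs explicitly (Section 5). It also solves the design problems for the symmetric Kullback–Leibler divergence and for the estimation of a diffusion coefficient.

Unlike Yousefi et al. (2022), we include observation noise. Without it, a fixed number of nearly coincident points separates two Matérn kernels of different smoothness with arbitrarily small error.

## 2 Notation

Let $\mathscr X=[0,1]^d$. A design $\mathbf X_n=(x_1,\dots,x_n)$, with repetitions allowed, yields $Y_j=Z_{x_j}+\varepsilon_j$ with independent $\mathscr N(0,1)$ errors. Any other known noise variance can be absorbed in the kernels. Under model $i\in\{0,1\}$, the field $Z$ is centred Gaussian with kernel
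$$K_i(x,x')=(2\pi)^{-d}\int e^{\mathrm i\omega^\top(x-x')}f_i(\omega)\,d\omega .$$
We assume throughout that $f_0,f_1$ are continuous and positive, and that
$$\lim_{|\omega|\to\infty}|\omega|^{\alpha}f_i(\omega)=c_i,\qquad \alpha=2\nu+d,\quad \nu>0,\quad c_0>c_1\ge0. \tag{1}$$
This covers two Matérn kernels of different smoothness ($c_1=0$), and two of equal smoothness with different microergodic parameters. Put
$$\beta=d/\alpha,\qquad \ell=n^{-1/\alpha},\qquad K_s=(1-s)K_0+sK_1,$$
and define $f_s,c_s$ likewise. The letter $C$ denotes constants that do not depend on $n$ or on the design.

Let $\varphi_0,\varphi_1$ be the densities of the observations. Selecting the model with the larger likelihood gives the average hit rate $1-\mathrm{err}(\mathbf X_n)$, where $\mathrm{err}(\mathbf X_n)=\frac12\int\min(\varphi_0,\varphi_1)$.

A *design measure* is a positive measure $w$ on $\mathscr X$ of mass $\|w\|=n$. We identify $\mathbf X_n$ with $\sum_j\delta_{x_j}$. For a continuous kernel $K(x,x')=\langle k_x,k_{x'}\rangle$, let
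$$M=M_w=\int k_xk_x^*\,dw(x),\qquad L(K,w)=\log\det(I+M).$$
The non-zero eigenvalues of $M$ are those of $K$ acting on $L^2(w)$. Hence $L$ is increasing, concave and subadditive in each argument, kernels being ordered by positive semi-definiteness. In particular, if $\pm(K-K')\preceq K''$,
$$|L(K,w)-L(K',w)|\le L(K'',w),\qquad |L(K,w)-L(K,w')|\le L(K,|w-w'|). \tag{2}$$
For a periodic kernel with Fourier coefficients $a_j\ge0$, the diagonal of $M$ in the Fourier basis is $(\|w\|a_j)_j$. For concave $G\ge0$ with $G(0)=0$, Jensen's inequality then gives
$$\operatorname{tr}G(M)\le\sum_jG(\|w\|a_j). \tag{3}$$

The Chernoff information of a design is $\Phi(w)=\max_{0\le s\le1}\Phi_s(w)$, where
$$\Phi_s(w)=\tfrac12\left[L(K_s,w)-(1-s)L(K_0,w)-sL(K_1,w)\right].$$
For an exact design, $\Phi_s=-\log\int\varphi_0^s\varphi_1^{1-s}$. The scalar version is
$$g_s(m)=\tfrac12\left[\log(1+c_sm)-(1-s)\log(1+c_0m)-s\log(1+c_1m)\right].$$
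It satisfies $0\le g_s(m)\le Cm^2$, and $g_s'(m)>0$ for $m>0$ and $0<s<1$.

Finally, we write $w_n\approx w_n'$ when the two design measures have a coupling $\pi_n$ with $\int\min(1,|x-x'|/\ell)\,d\pi_n=o(n)$. This means that all but $o(n)$ observations move by $o(\ell)$.

## 3 Likelihood-based discrimination for large $n$

### 3.1 Reduction to a single kernel

For $1\le T\le2$, consider the periodic kernel
$$P_T(x,x')=T^{-d}\sum_{j\in\mathbb Z^d\setminus\{0\}}|2\pi j/T|^{-\alpha}e^{2\pi\mathrm i j^\top(x-x')/T}.$$
By (3), $L(P_T,w)\le C\|w\|^\beta$ for every $w$ on the torus. Part (i) below is the known bound on the information gain; see, e.g., Janz et al. (2026).

**Lemma 1.** *Let $K$ have a bounded spectral density $f\ge0$ with $|\omega|^\alpha f(\omega)\to c$, and fix $\delta\in(0,1)$. Then, for measures on $\mathscr X$:*

*(i) $L(K,w)\le C\|w\|^\beta$;*

*(ii) $L(K,w)=L(cP_T,w)+o(n^\beta)$, uniformly in $\|w\|\le n$ and $T\in[1+\delta,2]$;*

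*(iii) $w_n\approx w_n'$ implies $L(K,w_n)=L(K,w_n')+o(n^\beta)$.*

*For $K=K_s$, the statements are uniform in $s$.*

*Proof.* For $a>d$, multiply the kernel with spectral density $(1+|\omega|^2)^{-a/2}$ by a smooth correlation function supported in $|x-x'|<\delta$. The product $K^{(a)}$ has a positive continuous spectral density asymptotic to $|\omega|^{-a}$. On $\mathscr X$ it coincides with its $T$-periodisation, so (3) gives $L(K^{(a)},w)\le C\|w\|^{d/a}$. As $K\preceq CK^{(\alpha)}$, (i) follows.

For every $\epsilon>0$ we have $\pm(K-cK^{(\alpha)})\preceq\epsilon K^{(\alpha)}+C_\epsilon K^{(\alpha+1)}$. The Fourier coefficients give the same bound for $K^{(\alpha)}-P_T$. By (2), the resulting changes in $L$ are at most $C(\epsilon n)^\beta+C_\epsilon n^{d/(\alpha+1)}$, which proves (ii).

For (iii) we may take $K=cP_2$. With $\Delta=k_{x'}-k_x$ and $0<\eta<1$,
$$k_{x'}k_{x'}^*\preceq(1+\eta)k_xk_x^*+(2/\eta)\Delta\Delta^*.$$
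If the coupling has cost $\epsilon_nn$, the $j$th diagonal entry of $\int\Delta\Delta^*d\pi_n$ is at most $Cn|j|^{-\alpha}\min\{1,\epsilon_n(1+\ell|j|)\}$. Apply Jensen's inequality as in (3), and split the sum at $|j|=J/\ell$, with $J\ge1$. We get
$$L(K,w_n')-L(K,w_n)\le Cn^\beta\left[\eta^\beta+(J\epsilon_n/\eta)^\beta+J^{-2\nu}/\eta\right].$$
Let $n\to\infty$, then $J\to\infty$, then $\eta\to0$, and use symmetry. ∎

Consequently, with $M$ formed from $P_T$,
$$\Phi_s(w)=\operatorname{tr}g_s(M)+o(n^\beta). \tag{4}$$
From (2) we also obtain, for masses at most $n$ and with $\|\cdot\|$ the total variation,
$$|\Phi_s(w)-\Phi_{s'}(w')|\le C\left(n|s-s'|+\|w-w'\|\right)^\beta. \tag{5}$$
The same bound holds for $\operatorname{tr}g_s(M)$ on the torus. Since $\Phi_s$ vanishes at $s=0$ and $s=1$, the maximising $s$ stays away from these values whenever $\Phi(w)\ge\epsilon n^\beta$.

**Lemma 2.** *Uniformly over exact designs, $-\log\mathrm{err}(\mathbf X_n)=\Phi(\mathbf X_n)+o(n^\beta)$.*

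*Proof.* The standard bounds $\frac14e^{-2\Phi}\le\mathrm{err}\le\frac12e^{-\Phi}$ suffice when $\Phi\le\epsilon n^\beta$. Otherwise take the maximising $s$ and the law proportional to $\varphi_0^s\varphi_1^{1-s}$. Under this law, $\log(\varphi_0/\varphi_1)$ has mean zero and variance
$$v=\tfrac12\operatorname{tr}\left\{[(I+\mathbf K_s)^{-1}(\mathbf K_0-\mathbf K_1)]^2\right\},$$
where bold letters denote kernel matrices. Since $\pm(\mathbf K_0-\mathbf K_1)\preceq C_\epsilon\mathbf K_s$, we have $v\le C_\epsilon' L(K_s,\mathbf X_n)=O(n^\beta)$. Jensen's inequality gives $2\,\mathrm{err}\ge e^{-\Phi-\sqrt v}$. ∎

### 3.2 Diffuse and replicated designs

The *exponent* of a sequence of designs is $\lim n^{-\beta}\log\{1/\mathrm{err}(\mathbf X_n)\}$. A sequence is *diffuse*, with probability density $p$, if $\mathbf X_n\approx n\,p(x)\,dx$. Regular grids with $n$ distinct points, quantile designs and, almost surely, independent samples from $p$ are diffuse. This is seen by counting points in $o(n)$ cells of side $o(\ell)$.

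By a *lattice* $\mathcal G$ we mean a real multiple of a full-rank sublattice of $\mathbb Z^d$. Its reciprocal lattice is $\mathcal G^*=\{\omega:\omega^\top\mathcal G\subset2\pi\mathbb Z\}$. The *replicated design on $\mathcal G$* shares the $n$ observations as evenly as possible among the points of $\ell\mathcal G\cap\mathscr X$. Define $m_{\mathcal G}(\omega)=\sum_{\zeta\in\mathcal G^*}|\omega+\zeta|^{-\alpha}$ and
$$\Lambda_0=\max_s\int_{\mathbb R^d}g_s(|\omega|^{-\alpha})\frac{d\omega}{(2\pi)^d},\qquad\Lambda(\mathcal G)=\max_s\int_{\mathbb R^d/\mathcal G^*}g_s(m_{\mathcal G}(\omega))\frac{d\omega}{(2\pi)^d}.$$

**Theorem 1.** *(i) There is a finite constant $\Lambda^*$, depending only on $(d,\nu,c_0,c_1)$, such that*
$$\lim_n n^{-\beta}\log\frac1{\min_{\mathbf X_n}\mathrm{err}(\mathbf X_n)}=\lim_n n^{-\beta}\max_{\|w\|=n}\Phi(w)=\Lambda^*.$$

*(ii) Diffuse designs have exponent $\Lambda_0\int p^\beta\le\Lambda_0$. The replicated design on $\mathcal G$ has exponent $\Lambda(\mathcal G)$. Moreover,*
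$$0<\Lambda_0<\sup_{\mathcal G}\Lambda(\mathcal G)\le\Lambda^*.$$

*(iii) As $d\to\infty$ with $\nu$ and $c_1/c_0$ fixed, $\sup_{\mathcal G}\Lambda(\mathcal G)/\Lambda^*\to1$ and $\Lambda_0/\Lambda^*\sim\kappa_0\,\nu/d$, where $\kappa_0>0$ depends only on $c_1/c_0$.*

*Proof.* (i) Any design measure can be moved to a grid of $o(n)$ points with mesh $o(\ell)$, and its weights can then be rounded. By Lemmas 1 and 2 and (5), it is enough to treat $\max_w\Phi(w)$.

Let $S(n)$ be the supremum of $\operatorname{tr}g_s(M)$, for the kernel $P_1$, over $s$ and over measures of mass $n$ on the unit torus. For $P_T$ the corresponding supremum is $S(T^{2\nu}n)$. Every measure on the larger torus has a translate with at most a fraction $1-T^{-d}$ of its mass outside $\mathscr X$. Using (4) and (5) and letting $T\downarrow1$, we get $\max_w\Phi(w)=S(n)+o(n^\beta)$.

Now take $v$ of mass $n_0\ge1$ on the unit torus. Place a shrunken copy of $q^{2\nu}v$ in each of $q^d$ subcubes, which gives total mass $q^\alpha n_0$. The resulting $M$ splits into blocks, indexed by the residue classes $q(\mathbb Z^d+\theta)$ with $\theta\in q^{-1}\mathbb Z^d\cap[-\frac12,\frac12)^d$. Block $\theta$ is the operator of $v$ for the Fourier coefficients $|2\pi(j+\theta)|^{-\alpha}$.

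For $j\ne0$ these coefficients differ from those of $P_1$ by $O(|j|^{-\alpha-1})$. By (2) and (3), a block with $\theta\neq0$ thus contributes $\operatorname{tr}g_s(M_v)$ up to $Cn_0^{d/(\alpha+1)}+C\log(1+n_0|\theta|^{-\alpha})$. The block $\theta=0$ is $M_v$ itself. Summation gives
$$S(q^\alpha n_0)\ge q^d\left[S(n_0)-Cn_0^{d/(\alpha+1)}\right].$$
Together with (5), this yields $\liminf S(n)/n^\beta\ge\limsup S(n_0)/n_0^\beta$.

(ii) For diffuse designs, Lemma 1 reduces the problem to $w=np\,dx$ and to the kernel with spectral density $(1+|\omega|^2)^{-\alpha/2}$. By (5), we may take $p$ to be a step function. Let $\mathcal N(u)$ count the eigenvalues of this kernel on $L^2(p\,dx)$ that exceed $u$. Widom (1963) shows that, as $u\to0$,
$$\mathcal N(u)\sim(2\pi)^{-d}\operatorname{vol}\{(x,\omega):p(x)|\omega|^{-\alpha}>u\}.$$
Substituting in $\operatorname{tr}g_s(M)=\int g_s'(u)\mathcal N(u/n)\,du$ gives the exponent $\Lambda_0\int p^\beta$.

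For a lattice, choose $T\in[1+\delta,1+2\delta]$ with $T\mathbb Z^d\subset\ell\mathcal G$. Spread mass $nT^d$ evenly over $\ell\mathcal G/T\mathbb Z^d$. This measure differs from the replicated design by $O(\delta n)$ in total variation. Its operator $M$ splits into rank-one blocks with eigenvalues $m_{\mathcal G}(2\pi\ell j/T)$, one for each class modulo $\mathcal G^*$, the infinite term being omitted in the zero class. Thus $n^{-\beta}\operatorname{tr}g_s(M)$ is $T^d$ times a Riemann sum for the integral in $\Lambda(\mathcal G)$, whose only singularity is logarithmic. Letting $\delta\to0$ gives the exponent.

To get the strict inequality, take the $s$ that attains $\Lambda_0$, and $\mathcal G=a\mathbb Z^d$ with $a$ small. On $[-\pi/a,\pi/a]^d$ we have $m_{\mathcal G}(\omega)\ge|\omega|^{-\alpha}+a^\alpha/C$. The shell $1\le|\omega|\le2$ therefore gains at least $a^\alpha/C$. The frequencies outside the cell lose at most $C\int_{|\omega|>\pi/a}|\omega|^{-2\alpha}d\omega=O(a^{\alpha+2\nu})$, which is smaller.

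(iii) Multiplying $c_0,c_1$ by a common factor does not change the ratios, so we fix them. Put $\rho=d/(2\nu)=\beta/(1-\beta)$, and let $(2\pi)^dV_d$ be the volume of the unit ball. Let $\kappa=\max_{s,m}g_s(m)/m$, attained at $(s^*,m^*)$. By dominated convergence,
$$\Lambda_0/V_d=\max_s\int_0^\infty g_s(v^{-1/\beta})\,dv\ \longrightarrow\ \kappa'=\max_s\int_0^\infty g_s(1/v)\,dv.$$
Applying (3) to $G(m)=\min\{\kappa m,\frac12\log(1+c_0m)\}\ge g_s(m)$ gives
$$\Lambda^*\le V_d\int_0^\infty G(v^{-1/\beta})\,dv\le V_d(\kappa\rho+C).$$

For the lower bound, put $u=(\rho/m^*)^\beta\sim\rho/m^*$. Draw $\mathcal G^*$ from the invariant law on all full-rank discrete subgroups of covolume $V=(2\pi)^dV_du$, and draw $\omega$ uniformly modulo $\mathcal G^*$. Siegel's (1945) formula states that $\mathsf E\sum_{\zeta\in\mathcal G^*\setminus\{0\}}H(\zeta)=V^{-1}\int H$ for $H\ge0$. Take $H=F*F$, where $F(\omega)=|\omega|^{-\alpha}\mathbf 1\{|\omega|^d\ge u\}$. It follows that $\sum_\zeta F(\omega+\zeta)$ has mean $V^{-1}\int F=m^*$ and variance $V^{-1}\int F^2\le(m^*/\rho)^2$. This sum is at most $m_{\mathcal G}(\omega)$, so
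$$\mathsf E\,\Lambda(\mathcal G)\ge V_du\,[g_{s^*}(m^*)-o(1)]\sim V_d\kappa\rho .$$
Our lattices are dense among these subgroups, and $\Lambda(\cdot)$ is lower semicontinuous by Fatou's lemma. This proves (iii) with $\kappa_0=2\kappa'/\kappa$. ∎

The proof shows why replication helps. Under a diffuse design, high frequencies are hidden by the noise and contribute only quadratically. A coarser design aliases them onto visible frequencies, where they contribute linearly. The best design needs only a fraction $(\Lambda_0/\Lambda^*)^{1/\beta}$ of the observations required by the best diffuse design.

## 4 Optimal design measures

The criterion $\Phi$ is weakly continuous, so it has maximisers among measures of mass $n$. We now describe all of them. As in Carrillo et al. (2017) for interaction energies, discreteness comes from a second-order optimality condition.

**Theorem 2.** *There are constants $\epsilon,C>0$ such that, for all large $n$, every maximiser $w^*$ of $\Phi$ has the following properties.*

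*(i) Every cube of side $C\ell$ in $\mathscr X$ has mass at least $\epsilon n^{1-\beta}$, and every cube of side $\ell$ has mass at most $Cn^{1-\beta}$.*

*(ii) Every ball of radius $\epsilon\ell$ contains at most $\binom{\lfloor\nu\rfloor+d}{d}$ support points.*

*In particular, $w^*$ is finitely supported, and its number of sites is of exact order $n^{d/(2\nu+d)}$. For $\nu<1$, the sites are at least $\epsilon\ell$ apart.*

*Proof.* Let $s$ attain $\Phi(w^*)$. It stays in a compact subset of $(0,1)$, and $w=w^*$ maximises $\Phi_s$.

Divide lengths by $\ell$, multiply kernels by $\ell^{-2\nu}$ and multiply weights by $\ell^{2\nu}$. This leaves $L$ unchanged. The domain becomes $\mathscr X_n=[0,1/\ell]^d$, and $\|w\|=n^\beta$ equals its volume. The rescaled spectral densities satisfy
$$f_i\le C|\omega|^{-\alpha},\qquad f_0\ge C^{-1}(1+|\omega|)^{-\alpha},\qquad f_i(\omega)\to c_i|\omega|^{-\alpha}\ \text{ as }n\to\infty.$$

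Write $K[\mu]=\iint K\,d\mu\,d\mu$. Call a signed measure *balanced* if it has compact support and annihilates the polynomials of degree at most $\lfloor\nu\rfloor$. If its support has diameter $r$, then $|\hat\mu(\omega)|\le\|\mu\|\min\{1,(r|\omega|)^{\lfloor\nu\rfloor+1}\}$, so
$$K_i[\mu]\le C\|\mu\|^2r^{2\nu}. \tag{6}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_0$ on $\mathbb R^d$. The posterior kernel associated with $K$ is $R(x,x')=\langle k_x,(I+M_w)^{-1}k_{x'}\rangle$, and we write $R_i$ when $K=K_i$. We use the standard identities $L(K,w+v)=L(K,w)+L(R,v)$ and
$$R_i[\mu]=\min_{a\in L^2(w)}\Big\{K_i[\mu-aw]+\int a^2dw\Big\},\qquad R_0[\mu]=\sup_{u\in\mathcal H}\frac{\mu(u)^2}{\|u\|_{\mathcal H}^2+\int u^2dw}. \tag{7}$$
The first formula in (7) implies $R_s\succeq(1-s)R_0+sR_1$.

*Step 1: an exchange argument for (i).* Put $|u|_\pm^2=(2\pi)^{-d}\int|\omega|^{\pm\alpha}|\hat u|^2$. Fix a finitely supported balanced $\mu$ with $\|\mu\|=1$. Since $\sup_{u\in C_c^\infty}\mu(u)^2/|u|_+^2=|\mu|_-^2$, some $u\in C_c^\infty$ satisfies $c_0\mu(u)^2/|u|_+^2>c_1|\mu|_-^2$. After a dilation and a translation, both are supported in the open unit cube.

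Transport $\mu$ and $u$ to an open cube $\mathcal Q\subset\mathscr X_n$ of fixed side $r$. Use (7) and $R_1\preceq K_1$. There are $\delta>0$ and $a_0>a_1$, independent of $r$, such that for large $n$ the condition
$$w(\mathcal Q)\le\delta r^{-2\nu} \tag{8}$$
implies $R_0[\mu_{\mathcal Q}]\ge a_0r^{2\nu}$ and $R_1[\mu_{\mathcal Q}]\le a_1r^{2\nu}$.

Add $r^{-2\nu}|\mu_{\mathcal Q}|$ to any measure satisfying (8). Since $R_s\succeq(1-s)R_0+sR_1$, the increase of $\Phi_s$ is at least the value of $\Phi_s$ for the added observations under the kernels $R_0,R_1$. Their linear combination with coefficients $\mu_{\mathcal Q}$ has variance $r^{2\nu}+R_i[\mu_{\mathcal Q}]$. By the data-processing inequality, the increase is at least some $\gamma>0$ independent of $r$.

To pay for this mass, take $0\le v\le w$ with $\|v\|\ge2r^{-2\nu}$, and first remove $\theta v$, where $\theta=r^{-2\nu}/\|v\|$. With operators formed from $K_s$, concavity bounds the loss in $\Phi_s$ by
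$$\tfrac\theta2\operatorname{tr}[M_v(I+M_w-\theta M_v)^{-1}]\le\theta\,\mathrm{df}(v),\qquad\mathrm{df}(v)=\operatorname{tr}[M_v(I+M_v)^{-1}].$$
If some cube satisfies (8), optimality therefore forces
$$\mathrm{df}(v)\ge\gamma r^{2\nu}\|v\|. \tag{9}$$
But $\mathrm{df}(w)\le L(K_s,w)\le C\|w\|$. So for a large fixed $r=r_0$, no cube satisfies (8). This is the lower bound in (i).

For a small fixed $r$, some cube does satisfy (8), because the mean density is one. Let $v$ be the restriction of $w$ to a closed unit cube. By local polynomial interpolation and (6), each $k_x$ in this cube is within squared distance $C\eta^{2\nu}$ of the span of the features of a grid of mesh $\eta$. Hence $\mathrm{df}(v)\le C\eta^{-d}+C\eta^{2\nu}\|v\|$. For small $\eta$, (9) now bounds $\|v\|$. This completes (i).

*Step 2: posterior variances.* Let $\mathcal Q\subset\mathscr X_n$ have a sufficiently large fixed side. Let $\chi\ge0$ be a smooth bump supported in $\mathcal Q$ and equal to one on the concentric cube of half the side. By Markov's inequality, a polynomial $P$ of degree at most $\lfloor\nu\rfloor$ satisfies $|P|\ge C^{-1}\sup_{\mathcal Q}|P|$ on some cube of side $r_0$ where $\chi=1$. Step 1 gives $\int\chi P^2dw\ge C^{-1}\sup_{\mathcal Q}P^2$.

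It follows that any measure of bounded variation near $\mathcal Q$ can be balanced by subtracting $\chi Pw$, with $P$ bounded on $\mathcal Q$. Applying this to $\delta_x$ in (6) and (7), we obtain
$$R_0(x,x)\le C,\qquad x\in\mathscr X_n. \tag{10}$$

From now on, $k_x=K_0(\cdot,x)$ and $M$ is formed from $K_0$. Take a bump $u_0$ with $u_0(x)=1$ and a nearby cube $\mathcal Q$ not containing $x$. Choose $u=u_0-\chi P$ so that $uw$ is balanced. Then $\langle u,k_x\rangle=1$, $\|u\|_{\mathcal H}\le C$ and $\|Mu\|_{\mathcal H}^2=K_0[uw]\le C$. Hence $\|(I+M)^{-1}k_x\|\ge1/C$. By (10) and the Cauchy–Schwarz inequality, $\langle k_x,(I+M)^{-3}k_x\rangle\ge1/C$.

Let $R^{(t)}$ be the posterior kernel associated with $tK_0$. For $0\le t\le1$ we have shown that
$$\frac{\partial^2}{\partial t^2}\left[tR^{(t)}(x,x)\right]=2\langle k_x,(I+tM)^{-3}k_x\rangle\ge1/C. \tag{11}$$

*Step 3: proportional kernels.* Let $i\in\{0,s,1\}$ with $t_i=c_i/c_0>0$. We claim that, on $\mathscr X_n$,
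$$(1-o(1))R^{(t_i)}\preceq R_i\preceq(1+o(1))R^{(t_i)}. \tag{12}$$
The argument is the usual one for misspecified kriging (Stein, 1999). For this step only, we return to the original units.

On the closed span of $\{k_x:x\in\mathscr X\}$, write $K_i(x,x')=\langle k_x,\Sigma_ik_{x'}\rangle$. The operator $\Sigma_i$ is invertible because $f_i\ge f_0/C$. Since $f_i/f_0\to t_i$ at infinity, Rellich's theorem shows that $\Sigma_i-t_iI$ is compact. So is $\Sigma_i^{-1}-t_i^{-1}I$.

By (10), $R_0(x,x)\le C\ell^{2\nu}\to0$, so $(I+M)^{-1/2}\to0$ strongly. Therefore
$$(t_i^{-1}I+M)^{-1/2}(\Sigma_i^{-1}-t_i^{-1}I)(t_i^{-1}I+M)^{-1/2}\to0$$
in norm, uniformly for $s$ in a compact subset of $(0,1)$. As $R_i(x,x')=\langle k_x,(\Sigma_i^{-1}+M)^{-1}k_{x'}\rangle$, this proves (12).

*Step 4: the second variation.* Let $R^2$ denote the pointwise square. The second derivative of $L(K,w+\theta\mu)$ at $\theta=0$ is $-R^2[\mu]$. Optimality thus implies
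$$(1-s)R_0^2[\mu]+sR_1^2[\mu]-R_s^2[\mu]\le0 \tag{13}$$
for every $\mu$ of total mass zero carried by finitely many support points of $w$. To see this, approximate each point mass by the normalised restriction of $w$ to a small ball.

Suppose that (ii) fails. Along a subsequence, counting dimensions gives non-zero balanced measures $\mu_n$ on support points lying within $\epsilon_n\to0$ of some $x_n\in\mathscr X_n$. Translate $x_n$ to the origin. Write $\|u\|_{(a)}^2=(2\pi)^{-d}\int(1+|\omega|^2)^a|\hat u|^2$, and normalise $\|\mu_n\|_{(-\alpha/2)}=1$. Step 5 will show that, uniformly in $0<t\le1$,
$$(R^{(t)})^2[\mu_n]=2c_0\,tR^{(t)}(0,0)+o(1). \tag{14}$$
Pointwise squaring preserves the order (12), by Schur's product theorem. The left side of (13) is therefore at least
$$2c_0\left[(1-s)R^{(1)}+st_1R^{(t_1)}-t_sR^{(t_s)}\right](0,0)-o(1).$$
When $t_1=0$, we have simply dropped the non-negative term $sR_1^2[\mu_n]$. Since $t_s=(1-s)+st_1$, the strong convexity (11) bounds the bracket away from zero. This contradicts (13).

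*Step 5: proof of (14).* Let $\|u\|_J$ be the $C^J$ norm on the unit ball, for a large fixed $J$. Subtract from $u$ its Taylor polynomial of degree $\lfloor\nu\rfloor$, and cut off at scale $\epsilon_n$. This leaves $\mu_n(u)$ unchanged, and Sobolev duality gives
$$|\mu_n(u)|\le C\epsilon_n^{\lfloor\nu\rfloor+1-\nu}\|u\|_J=o(1)\|u\|_J. \tag{15}$$
Thus $\hat\mu_n\to0$ locally uniformly, and $\|\mu_n\|_{(-\alpha/2-1)}\to0$. For smooth $a$ supported in the unit ball, the standard commutator estimate is
$$\|a\mu\|_{(-\alpha/2)}\le\|a\|_\infty\|\mu\|_{(-\alpha/2)}+C\|a\|_J\|\mu\|_{(-\alpha/2-1)}.$$
Apply it to $u-u(0)$, cut off at a scale tending slowly to zero. We get
$$\|(u-u(0))\mu_n\|_{(-\alpha/2)}\le o(1)\|u\|_J. \tag{16}$$

Now split $K_0=K^{\rm lo}+K^{\rm hi}$ at a fixed large frequency $\Omega$, and split each $u\in\mathcal H$ accordingly. Unit cubes have bounded mass, so the Sobolev embedding gives
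$$\int(u^{\rm hi})^2dw\le C\|u^{\rm hi}\|^2_{((d+\nu)/2)}\le C\Omega^{-\nu}\|u^{\rm hi}\|_{\mathcal H}^2.$$
Replacing $\int u^2dw$ by $\int(u^{\rm lo})^2dw$ thus changes the form $\|u\|_{\mathcal H}^2+t\int u^2dw$ by a factor $1+O(\Omega^{-\nu/2})$. Up to such a factor in the kernel order, $R^{(t)}$ equals $R^{\rm lo}+tK^{\rm hi}$. Here $R^{\rm lo}$ is the posterior kernel associated with $tK^{\rm lo}$.

Let $\xi,\xi'$ be independent centred Gaussian fields with kernel $R^{\rm lo}$. Their values on $\mathscr X_n$ have bounded variance by (10). Their derivatives of any fixed order above $\nu$ have variance at most $C_\Omega$, because $R^{\rm lo}\preceq K^{\rm lo}$. The domain contains an orthant of the unit ball, so Taylor's formula also bounds the lower derivatives. Hence $\mathsf E\|\xi\|_J^2\le C_\Omega$.

Since $\hat\mu_n\to0$ locally uniformly, $K^{\rm hi}[\mu_n]\to c_0$. By (15) and (16),
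$$(R^{\rm lo})^2[\mu_n]=\mathsf E\,\mu_n(\xi\xi')^2\to0,\qquad(R^{\rm lo}K^{\rm hi})[\mu_n]=\mathsf E\,K^{\rm hi}[\xi\mu_n]=c_0R^{\rm lo}(0,0)+o(1).$$
The spectral density of $(K^{\rm hi})^2$ is a convolution, bounded by $C\Omega^{-2\nu}(1+|\omega|)^{-\alpha}$. Hence $(K^{\rm hi})^2[\mu_n]\le C\Omega^{-2\nu}$. Finally, $R^{\rm lo}(0,0)=R^{(t)}(0,0)+O(\Omega^{-\nu/2})$. Letting $n\to\infty$ and then $\Omega\to\infty$ gives (14). ∎

By (5), rounding the weights of $w^*$ changes $\Phi$ by $O(n^{\beta^2})$. The rounded designs therefore attain the optimal exponent $\Lambda^*$.

## 5 The explicit solution for $d=1$ and $\nu=1/2$

In this section $\alpha=2$ and $N=\sqrt n$. On $[0,1]$, the kernel $P_2$ differs from the Brownian kernel $W(x,x')=\min(x,x')$ by a polynomial. By (2), replacing one by the other changes $L$ by $O(\log n)$.

Multiply positions by $N$ and divide weights by $N$, which preserves the eigenvalues for $W$. An exact design becomes a string of length $N$ carrying point masses of total weight $N$. Let $\lambda_j$ be the reciprocals of the non-zero eigenvalues of $M$. Then (4) reads
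$$\Phi_s=\sum_j\int\frac{d\sigma_s(t)}{\lambda_j+t}+o(N),\qquad d\sigma_s=\tfrac12\left[s\mathbf 1_{(c_1,c_s)}-(1-s)\mathbf 1_{(c_s,c_0)}\right]dt. \tag{17}$$

### 5.1 A sum rule

We compare an arbitrary string with an equispaced one through an identity whose remainders have a sign. This strategy is that of the sum rules of Killip and Simon (2003) for Jacobi matrices. The transfer matrices are classical in Krein's theory of strings (Dym and McKean, 1976).

Let $\sigma$ be a finite linear combination of point masses and of Lebesgue measures on bounded intervals in $(0,\infty)$. For $h>0$, put $b=2/h$ and
$$A_\sigma(h)=\int\frac{d\sigma(t)}{\sqrt{t(4+h^2t)}},\qquad Q(\lambda)=\int\sqrt{\frac t{t+b^2}}\,\frac{d\sigma(t)}{\lambda+t},$$
$$\psi(z)=-\frac d{dz}\left[\frac{\sqrt{b^2-z^2}}{\pi z}\,Q(z^2)\right],\qquad0<z<b.$$
Direct calculation gives $A_\sigma(h)=bQ(0)/2$ and $A_\sigma'(h)=-Q(b^2)/h^2$.

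**Proposition 1.** *With each such string, $N\ge2$, one can associate a polynomial $E$ satisfying $|E|\ge1$ on $\mathbb R$, for which the following holds. Whenever $Q(b^2)=0$,*
$$\sum_j\int\frac{d\sigma(t)}{\lambda_j+t}=NA_\sigma(h)-\int_0^b\psi(z)\log|E(z)|\,dz+\sum_{\lambda_j>b^2}\sqrt{1-b^2/\lambda_j}\;Q(\lambda_j)+O(\log N), \tag{18}$$
*with a constant depending only on $\sigma$ and $h$.*

*Proof.* Associate with each gap of length $u$ and each mass $v$ the matrices
$$\begin{pmatrix}1&zu\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\-zv&1\end{pmatrix}.$$
Let $U(z)$ be their product along $[0,N]$, with later factors on the left. Set
$$D=U_{22},\qquad E=\tfrac12\left[U_{11}+U_{22}-\mathrm i(U_{12}-U_{21})\right].$$
Expand the product, and recall that $\det[\min(y_a,y_{a'})]=y_1(y_2-y_1)\cdots(y_k-y_{k-1})$ for increasing sites. This gives $D(z)=\det(I-z^2M)=\prod_j(1-z^2/\lambda_j)$.

For real $z$, the identity $\det U=1$ gives $4|E|^2=2+\sum U_{jk}^2$. Thus $|E|$ is even, $|E|\ge1$ and $|E|\ge|D|/2$.

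For $\operatorname{Im}z>0$, both factors act as Möbius maps of the upper half-plane into itself. So $(p_1,p_2)^\top=U(1,-\mathrm i)^\top$ satisfies $\operatorname{Im}(p_1/p_2)>0$, and $2E=p_1+\mathrm ip_2\ne0$. The rational function $E/D$ therefore has no zeros or poles in the upper half-plane. Consequently $F=\log|E/D|$ is the Poisson integral of its boundary values. Since $F(\mathrm iy)=Ny+O(y^2)$ as $y\downarrow0$,
$$\int_0^\infty F(z)z^{-2}\,dz=\pi N/2. \tag{19}$$

At $z=\mathrm i$, conjugation by $\operatorname{diag}(\mathrm i,1)$ makes all factors non-negative. Induction on the factors gives $U_{22}\ge1$ and $|U_{12}|,|U_{21}|\le NU_{22}$. Then $\det U=1$ gives $U_{11}\le(1+N^2)U_{22}$, so $F(\mathrm i)\le2\log(1+N)$. As $F\ge-\log2$ on $\mathbb R$,
$$\int_0^\infty\frac{|F(z)|}{1+z^2}\,dz=O(\log N). \tag{20}$$

Next, $\psi(z)-2A_\sigma(h)/(\pi z^2)$ is bounded on $(0,b)$. Near $b$ this follows from $Q(b^2)=0$. Near zero, use
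$$\frac{Q(z^2)-Q(0)}z=-\int\frac z{z^2+t}\,\frac{d\sigma(t)}{\sqrt{t(t+b^2)}}.$$
After the substitution $t=y^2$, the right side is a Poisson integral with data that are smooth near $y=0$. It therefore has a bounded derivative. Equations (19) and (20) now yield
$$\int_0^b\psi F\,dz=NA_\sigma(h)+O(\log N). \tag{21}$$

Finally, for $\lambda\notin[0,b^2]$,
$$\frac1\pi\int_0^{b^2}\sqrt{\frac{b^2-y}y}\,\frac{dy}{\lambda-y}=1-\sqrt{1-b^2/\lambda}.$$
For non-real $\lambda$, integration by parts and partial fractions then give
$$-\int_0^b\psi(z)\log(1-z^2/\lambda)\,dz=\frac1\pi\int_0^{b^2}\sqrt{\frac{b^2-y}y}\,\frac{Q(y)\,dy}{\lambda-y}=\int\frac{d\sigma(t)}{\lambda+t}-\sqrt{1-b^2/\lambda}\;Q(\lambda).$$
Take real parts, let $\lambda\to\lambda_j$ and sum over $j$. The left side becomes $\int_0^b\psi\,(F-\log|E|)\,dz$, and (21) gives (18). ∎

Suppose now that $\sigma\ne0$ has total mass zero, is non-negative to the left of some $t_*>0$, is non-positive to its right, and has no atom at $t_*$. This holds for $\sigma_s$ with $0<s<1$. The quantity
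$$(t_*+b^2)^{3/2}Q(b^2)=\int t^{1/2}\Big(\frac{t_*+b^2}{t+b^2}\Big)^{3/2}d\sigma(t)$$
decreases strictly in $b$, from positive to negative values. So $A_\sigma$ has a unique critical point $h>0$, which is its maximiser. For this $h$,
$$\frac d{d\lambda}\left[(\lambda+t_*)Q(\lambda)\right]=\int\sqrt{\frac t{t+b^2}}\,\frac{t-t_*}{(\lambda+t)^2}\,d\sigma(t)<0. \tag{22}$$
Hence $Q$ is positive and decreasing on $(0,b^2)$, and negative beyond $b^2$. In particular $\psi>0$. Both remainders in (18) are then non-positive, and every design satisfies
$$\sum_j\int\frac{d\sigma(t)}{\lambda_j+t}\le N\max_{h>0}A_\sigma(h)+O(\log N). \tag{23}$$
For the lattice $h\mathbb Z$ we have $1/m_{\mathcal G}(\omega)=b^2\sin^2(h\omega/2)$. The calculation in Theorem 1(ii) gives its replicated design the value $NA_\sigma(h)+o(N)$, so (23) is sharp to leading order.

### 5.2 Optimal designs

**Theorem 3.** *Let $d=1$ and $\nu=1/2$. Then*
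$$\Lambda^*=\max_{0<s<1,\ h>0}\ \frac1h\left[\operatorname{arsinh}\frac{h\sqrt{c_s}}2-(1-s)\operatorname{arsinh}\frac{h\sqrt{c_0}}2-s\operatorname{arsinh}\frac{h\sqrt{c_1}}2\right]. \tag{24}$$
*For a maximising $h$, this exponent is attained by equispaced sites with spacing $h/\sqrt n$ and $(1+o(1))h\sqrt n$ observations at each site.*

*Conversely, let $(\mathbf X_n)$ have exponent $\Lambda^*$. Every subsequence has a further subsequence along which $\mathbf X_n\approx\mathbf X_n'$, where $\mathbf X_n'$ takes $n_i$ observations at sites $0=y_0<y_1<\dots<y_r$ and, for a maximising $h$,*
$$r\sim\frac{\sqrt n}h,\qquad\frac1r\sum_{i=1}^r\left(\big|\sqrt n\,(y_i-y_{i-1})-h\big|+\Big|\frac{n_i}{\sqrt n}-h\Big|\right)\to0.$$

*Proof.* The expression in (24) is $A_{\sigma_s}(h)$. It extends continuously to $[0,1]\times[0,\infty]$, and Section 5.1 shows that its maximum is interior. The first two claims follow from (17), (23) and Theorem 1, with (5) providing uniformity in $s$.

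For the converse, pass to a subsequence along which the maximising $s$ converges. By (5), its limit $s$ and the associated $h$ maximise (24). Both remainders in (18) are then $o(N)$ for $\sigma=\sigma_s$. By (22),
$$\psi(z)\asymp z^{-2}\sqrt{b-z}\ \text{ on }(0,b),\qquad|Q(\lambda)|\asymp(\lambda-b^2)/\lambda^2\ \text{ on }(b^2,\infty).$$
Up to constants, these functions dominate those of any other $\sigma$ with $Q(b^2)=0$. So the remainders are $o(N)$ for all such $\sigma$.

We first identify the spectrum. Put
$$S_n(t)=\frac1N\sum_j\frac1{\lambda_j+t},\qquad S_\infty(t)=\frac1{h\sqrt{t(t+b^2)}},\qquad\varrho(t)=\frac{t^{1/2}}{(t+b^2)^{3/2}}.$$
By Lemma 1, $S_n(1)$ is bounded. Along a further subsequence, $N^{-1}\sum_j(1+\lambda_j)^{-1}\delta_{\lambda_j}$ thus converges weakly on $[0,\infty]$ to a finite measure $\varpi$. Applying (18) to $\sigma=\delta_t/\varrho(t)-\delta_1/\varrho(1)$ shows that, for some constant $a$,
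$$\lim_nS_n(t)=\int\frac{1+\lambda}{\lambda+t}\,d\varpi(\lambda)=S_\infty(t)+a\varrho(t),\qquad t>0.$$
Continue analytically to $t=-b^2+\mathrm iy$ and let $y\downarrow0$. The integral is $O(1/y)$, whereas $|\varrho|\asymp y^{-3/2}$. Hence $a=0$.

By uniqueness of Stieltjes transforms, $\varpi$ is $(1+\lambda)/h$ times the arcsine law on $[0,b^2]$. Therefore
$$k:=\#\{j:\lambda_j\le2b^2\}\sim N/h,\qquad\sum_{\lambda_j>2b^2}1/\lambda_j=o(N). \tag{25}$$
Fatou's lemma also gives, for every $t>0$,
$$\liminf_n\frac{L(tW,\mathbf X_n)}N\ge\int_0^tS_\infty=\frac2h\operatorname{arsinh}\frac{h\sqrt t}2\ge\frac{\log(th^2)}h. \tag{26}$$

We next recover the sites. Guruswami and Sinop (2012) prove the following for any matrix and any $r\ge k$. Projection on the span of at most $r$ suitable columns has squared Frobenius error at most $(r+1)/(r+1-k)$ times that of the best rank-$k$ approximation.

Apply this to the weighted features of the string. By (25), there are $r\le N/h+o(N)$ sites given which the conditional variance of Brownian motion integrates to $o(N)$ against the weights. This variance is at least half the distance to the nearest of these sites or the origin. Moving each observation to that nearest point therefore gives $\mathbf X_n'\approx\mathbf X_n$. By Lemma 1, (26) holds for $\mathbf X_n'$ too.

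Let $u_i,v_i$, $1\le i\le r$, be the gaps and masses of the new string. Pad them with zeros so that $r\sim N/h$. Increase each mass by $\eta>0$, which increases $L$, and take $t=2/\eta^2$. Successive differences of the noisy observations then have variance at most $tu_i+2/\eta=t(u_i+\eta)$. Hadamard's inequality gives
$$L(tW,\mathbf X_n')\le\sum_{i=1}^r\log\left[t(u_i+\eta)(v_i+\eta)\right].$$
Combine this with (26) and with $\sum u_i\le N$, $\sum v_i\le N$. For $H(y)=y-1-\log y\ge0$ we obtain
$$\frac1r\sum_{i=1}^r\left[H\Big(\frac{u_i+\eta}h\Big)+H\Big(\frac{v_i+\eta}h\Big)\right]\le\frac{2\eta}h+o(1).$$
Since $|y-1|\le C\{\sqrt{H(y)}+H(y)\}$ and $\eta$ is arbitrary, $\sum_i(|u_i-h|+|v_i-h|)=o(N)$. In particular only $o(N)$ zeros were added. ∎

**Example 1: an exponential kernel against a smoother kernel.** Take $K_0(x,x')=e^{-\theta|x-x'|}$ with noise variance $\tau^2$, so that $c_0=2\theta/\tau^2$. Let $K_1$ be any smoother Matérn kernel, so that $c_1=0$. Numerical maximisation of (24) gives $h\simeq2.9/\sqrt{c_0}$ and $\Lambda^*\simeq0.1315\sqrt{c_0}$, against $\Lambda_0=\sqrt{c_0}/8$. The same design is asymptotically optimal against all these alternatives, whatever their variance, range and smoothness.

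**Example 2: two exponential kernels and the Kullback–Leibler criterion.** This is Example 2 of Yousefi et al. (2022) with noise, so $c_1>0$. Their criterion is $\Phi_{KL}=\partial_s\Phi_s|_{s=0}-\partial_s\Phi_s|_{s=1}$.

Here $f_s\ge0$, and (4) holds, for $s$ in a neighbourhood of $[0,1]$. The function $\Phi_s$ is concave in $s$, and $\sum_jg_s(1/\lambda_j)$ has second derivative $O(N)$. Their first derivatives thus agree up to $o(N)$. So (23) applies to $\Phi_{KL}$, up to $o(N)$, with $\sigma=\frac12(c_0-c_1)(\delta_{c_1}-\delta_{c_0})$. Solving $Q(b^2)=0$ shows that the replicated design with
$$h=2\left[(c_0c_1)^{1/3}\big(c_0^{1/3}+c_1^{1/3}\big)\right]^{-1/2}$$
is asymptotically $\Phi_{KL}$-optimal among all designs.

**Example 3: estimation of a diffusion coefficient.** Let $Z$ have kernel $cW$. The Fisher information for $c$ is $\frac12\sum_j(\lambda_j+c)^{-2}$. It is bounded by the left side of (23) for $\sigma=(\delta_{c-\epsilon}-\delta_c)/(2\epsilon)$. Letting $n\to\infty$ and then $\epsilon\to0$ shows that its maximum over all designs is asymptotic to
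$$\frac{\sqrt n}{3\sqrt6\,c^{3/2}},$$
attained with $h=\sqrt{2/c}$. The classical value for $n$ equispaced observations is $\sqrt n/(8c^{3/2})$ (Gloter and Jacod, 2001). The optimal design gives the same information with $27/32$ of the observations, and no design can do so with an asymptotically smaller fraction.

## 6 Conclusions

For noisy Gaussian fields of Matérn type, the best discriminating designs cannot be described by a density. Optimal design measures use a number of sites of order $n^{d/(2\nu+d)}$ and spend the remaining effort on replication. The gain over diffuse designs is moderate in our one-dimensional examples and grows linearly with the dimension, the limit in $n$ being taken first.

Replicated lattices attain the optimal exponent when $d=1$ and $\nu=1/2$, and their efficiency tends to one as $d\to\infty$. Whether they are optimal for other fixed $(d,\nu)$ remains open. We have not treated sequential designs, nor the case $c_0=c_1$, in which discrimination relies on lower-order terms of the spectra.
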